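# HOW UNSTABLE IS BACKWARD DELETION? AN M²/N LAW FOR SMOOTH RANDOM DESIGNS

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward deletion starts from the least squares regression on $M$ variables and $N$ cases and drops one variable at a time. It has long been considered unstable. We measure the instability by adding noise of size $t$ to the responses, as in the little bootstrap, and running the deletion again.

Suppose that the data have a smooth joint density, the design matrix has norm of order $\sqrt N$, and $M/N$ stays away from one. Suppose also that a fixed fraction of the variables is deleted, and that the submodel size exceeds the number of strong variables by a fixed fraction of $M$. We prove that, with high probability, the two submodels differ in at least a constant times $M^2/N+tM$ variables. This holds for all $t$ between a multiple of $(\log M)/M$ and a small constant. Normality, independence and a linear model are not required. The first term does not shrink with $t$, so when $M$ is proportional to $N$, a vanishing perturbation replaces a fixed fraction of the submodel. For independent normal predictors with weak coefficients, the bound is sharp up to a factor $\log M$.

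Two consequences are drawn for well conditioned normal designs with weak coefficients and $M\gg\sqrt N\log N$. Leaving out one case changes at least a constant times $M^2/N$ selected variables. Averaging two slightly perturbed fits lowers the expected model error by at least a constant times $\sigma^2M^2/N$.

**Key Words:** variable selection, backward elimination, instability, little bootstrap, bagging.

## 1. INTRODUCTION

Breiman [1992] studied submodel selection when there are only a few cases per variable. His experiments used backward deletion, and his little bootstrap reran the deletion after adding noise to the responses. In Section 8.2 he reported that the reruns generally follow different sequences of submodels, and that leaving out one case is often enough to change the sequence. Instability later became the motivation for stabilization by averaging and for bagging (Breiman [1996a, 1996b]).

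Some instability is to be expected of any rule that keeps or drops variables. In an orthogonal design, backward deletion keeps the largest coefficients. Noise of size $t$ moves a fraction of about $t$ of them across the cutoff, and the effect fades with $t$. This leaves two questions:

(a) In a typical nonorthogonal design, is the change in the submodel still proportional to the change in the data?

(b) If not, how large is it, and what does it cost in prediction?

Earlier theory does not settle these. Bühlmann and Yu [2002] analyze hard thresholding and its bagged version with a fixed number of variables. Xu, Caramanis and Mannor [2012] show that sparse methods are not uniformly stable, which is a statement about the worst data set. A recent preprint (arXiv:2612.31638) uses testing bounds to limit the reproducibility of feature selection.

Other work gives guarantees in the opposite direction. Soloff, Barber and Willett [2024], Barber and Samworth [2026], and Ma and Sun [2026] show that ensembles are stable. Couvreur and Bresler [2000] and Ament and Gomes [2021] show that backward deletion finds the right subset when the noise is small enough. We know of no published lower bound on the response of backward deletion to a vanishing perturbation of typical data.

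### 1.1 Notation and the problem

Let $X$ be the $N\times M$ design, with columns $x_1,\dots,x_M$, and let $y$ be the response. Units are chosen so that the noise level is one. Inner products are written $(a,b)$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a matrix. Let $H^\zeta$ be the projection on the columns with indices in $\zeta$, and $H$ the projection on all columns.

At each step, backward deletion removes the variable whose removal least increases the residual sum of squares. This gives nested subsets $\zeta_M\supset\dots\supset\zeta_0$, with $|\zeta_J|=J$. Let $\hat\beta_J\in\mathbb R^M$ be the least squares coefficients on $\zeta_J$, filled out with zeros.

Running the same procedure on
$$\tilde y=y+t\omega$$
gives $\tilde\zeta_J$ and $\tilde\beta_J$. In the little bootstrap, $\omega$ is an independent standard normal vector. We want the sizes of $|\zeta_J\setminus\tilde\zeta_J|$ and $\|X(\hat\beta_J-\tilde\beta_J)\|^2$.

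### 1.2 Outline

Section 2 states the lower bound for smooth designs and a nearly matching upper bound for independent normal predictors. Section 3 gives consequences in the normal model for case deletion, averaging, and alternative submodels. Section 4 describes the structure of backward deletion that produces these effects, and Section 5 concludes. The longer proofs are in the technical appendix.

## 2. THE SIZE OF THE INSTABILITY

### 2.1 A lower bound for smooth designs

Collect the data and the perturbation in the $N\times(M+2)$ matrix $Z=(X,y,\omega)$.

**Definition 2.1.** *$Z$ is $K$-smooth if it has a density $f=e^{-V}$ on $\mathbb R^{N(M+2)}$, where $V$ is twice continuously differentiable and $\nabla^2V\le KI$.*

Here are three examples, each for a suitable $K$.

- The rows are independent and normal, with covariance eigenvalues bounded below.
- $Z$ is an arbitrary fixed matrix plus independent normal, logistic or Student entries.
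- $Z$ is any random matrix plus independent normal entries of variance $1/K$.

Call variable $i$ *weak* if its full model coefficient satisfies $\sqrt N|\hat\beta_{M,i}|\le K$, and *strong* otherwise. Roughly, a weak variable has a bounded $t$-value. Let $M_s$ be the number of strong variables.

**Theorem 2.2.** *Let $K\ge2$ and $0<\alpha<1/2$. There are positive constants $c,C$, depending only on $K$ and $\alpha$, with the following property. Suppose that $Z$ is $K$-smooth, $2\le M\le(1-1/K)N$, and*
$$C(\log M)/M\le t\le c. \tag{2.1}$$
*Then the following holds outside an event of probability at most $e^{-ctM}$. If $\|X\|\le K\sqrt N$ and $\|H\omega\|^2\le KM$, then for every $J$ with*
$$M_s+\alpha M\le J\le(1-\alpha)M, \tag{2.2}$$
*we have*
$$|\zeta_J\setminus\tilde\zeta_J|\ge c\Big(\frac{M^2}N+tM\Big),\qquad \|X(\hat\beta_J-\tilde\beta_J)\|^2\ge c\Big(\frac{M^2}N+tM\Big). \tag{2.3}$$

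The proof is in parts A.1–A.4 of the appendix.

The term $tM$ is the one suggested by thresholding. The term $M^2/N$ is generated by the deletion process itself. Take $M=N/2$ and $t=(\log M)^2/M$. The entire vector $t\omega$ then has length tending to zero in the little bootstrap, yet a fixed fraction of the selected variables is replaced.

Since the subsets are nested, the first bound also holds for the symmetric difference of $\zeta_J$ and $\tilde\zeta_{J'}$, whenever $J$ and $J'$ both satisfy (2.2). So no rule for choosing the dimensionality within this range removes the effect.

### 2.2 Is the order right?

By the *normal model* we mean the following setting. The rows of $X$ are i.i.d. $N(0,\Sigma)$, and $y=X\beta^*+\varepsilon$. The vectors $\varepsilon$ and $\omega$ are standard normal, independent of each other and of $X$. Further,
$$K^{-1}I\le\Sigma\le KI,\qquad N\|\beta^*\|^2\le KM,\qquad 2\le M\le(1-1/K)N.$$
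The middle condition says that the true $t$-values have bounded mean square. When $M$ is proportional to $N$, it says only that the theoretical $R^2$ stays away from one. The covariance $\Sigma_{ij}=.7^{|i-j|}$ of Breiman's simulation is allowed.

**Corollary 2.3.** *In the normal model, there are $c,C$ depending only on $K,\alpha$ such that, under (2.1), the bounds (2.3) hold for all $\alpha M\le J\le(1-\alpha)M$ with probability at least $1-e^{-ctM}$. The same is true for the two fits based on $y+t\omega_1$ and $y+t\omega_2$, where $\omega_1,\omega_2$ are independent copies of $\omega$.*

*Proof.* The rows of $Z$ are i.i.d. normal with bounded precision matrix, so $Z$ is smooth. Outside an event of probability $Ce^{-M}$, the singular values of $X$ lie in $[c\sqrt N,C\sqrt N]$ (for the lower bound see Lemma A1), and $\|Hy\|^2+\|H\omega\|^2\le CM$. Then $N\|\hat\beta_M\|^2\le CM$, so a large enough value of $K$ in Theorem 2.2 gives $M_s\le\alpha M/2$. Apply the theorem with $\alpha/2$. For the last statement use $Z=(X,\ y+t\omega_1,\ \omega_2-\omega_1)$. ∎

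**Theorem 2.4.** *In the normal model with $\Sigma=I$ and $0\le t\le1$, with probability at least $1-C/M$,*
$$|\zeta_J\setminus\tilde\zeta_J|\le C\Big(\frac{M^2}N+tM+1\Big)\log M\qquad\text{for all }J\ge\alpha M.$$
*Here $C$ depends only on $K$ and $\alpha$.*

The proof is in A.5. Thus for independent normal predictors, in the ranges of Corollary 2.3, the number of variables replaced is $M^2/N+tM$ up to a factor of order $\log M$.

## 3. WHAT FOLLOWS FOR DATA ANALYSIS?

In this section we take a sequence of normal models with $K$ and $\alpha$ fixed, and assume
$$\frac{M}{\sqrt N\log N}\to\infty,\qquad \alpha M\le J\le(1-\alpha)M, \tag{3.1}$$
where $J$ is nonrandom. The constants $c>0$ depend only on $K$ and $\alpha$.

### 3.1 One case is enough

Let $\zeta_J^-$ and $\hat\beta_J^-$ be computed with the first case left out.

**Theorem 3.1.** *Under (3.1), with probability tending to one,*
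$$|\zeta_J\setminus\zeta_J^-|\ge cM^2/N,\qquad \|X(\hat\beta_J-\hat\beta_J^-)\|^2\ge cM^2/N.$$

The proof is in A.6. The omitted case is not an outlier and is not chosen adversarially. By symmetry, all but a vanishing fraction of the cases have this influence. For comparison, leaving one case out of the full model moves the fitted vector by a squared distance of order $M/N$. Selection multiplies this by a factor of order at least $M$.

### 3.2 Averaging improves on backward deletion

Let $\mu^*=X\beta^*$. The model error of a fit $\mu$ is $\mathrm{ME}(\mu)=\|\mu-\mu^*\|^2$. Run $L\ge2$ independent little bootstrap repetitions with $t=N^{-1/2}$, and let $\bar\mu$ be the average of the $L$ fitted vectors $X\tilde\beta_J$.

**Theorem 3.2.** *Under (3.1), for all large $N$,*
$$E\,\mathrm{ME}(\bar\mu)\le E\,\mathrm{ME}(X\hat\beta_J)-cM^2/N.$$

The proof is in A.6. Expectations include the design. Since $E\,\mathrm{ME}(X\hat\beta_J)\le CM$, the gain is a fixed percentage when $M$ is proportional to $N$. It occurs at every $\beta^*$ allowed in the model. The added noise is too small to matter to the distribution of one fit, but large enough to separate two fits.

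### 3.3 There are many alternative submodels

Let $t$ satisfy (2.1). Apply the last statement of Corollary 2.3 to all pairs among $\lfloor e^{ctM/3}\rfloor$ repetitions. With probability at least $1-e^{-ctM/3}$, every two of the selected subsets differ in $cM^2/N$ variables or more. When $M$ is proportional to $N$, any small fixed $t$ therefore gives exponentially many well separated submodels.

## 4. WHY DOES IT HAPPEN?

It is convenient to count deletions. Put $S_k=\zeta_{M-k}$. Step $k$ leads from $S_k$ to $S_{k+1}$ and raises the residual sum of squares by $\rho_k$. Let $\beta(k)\in\mathbb R^M$ be the coefficients on $S_k$, and let $\Omega(k)=(X_{S_k}^\top X_{S_k})^{-1}$. Define
$$B_i(k)=\sqrt N\beta_i(k),\qquad b_i(k)=\sqrt{N\rho_k\Omega_{ii}(k)}.$$
Deleting $i$ would cost $\beta_i(k)^2/\Omega_{ii}(k)$. This exceeds $\rho_k$ exactly when $|B_i(k)|>b_i(k)$. We then say that $i$ *clears* step $k$, and we call $b_i(k)$ its *barrier*.

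Primes refer to the run on $\tilde y$. Put
$$\xi(k)=(-\beta(k),1,0),\qquad \xi'(k)=(-\beta'(k),1,t),$$
so that $Z\xi(k)$ and $Z\xi'(k)$ are the residual vectors. Write $e_y,e_\omega$ for the last two coordinate vectors of $\mathbb R^{M+2}$. Ties between subsets have probability zero and are broken by index.

For a set $R$ of variables, the *$R$-protected run* deletes at each step the cheapest variable outside $R$. We use the same notation for it. Protection is a form of the leave-one-variable-out device of high dimensional regression (see El Karoui et al. [2013]).

**Lemma 4.1.** *Let $|R|\le M-m$. Barring ties, $R\subset S_m$ in the ordinary run if and only if each $i\in R$ clears steps $0,\dots,m-1$ of the $R$-protected run. In that case the two runs make the same first $m$ deletions.*

*Proof.* The runs agree up to the first step at which a member of $R$ is the cheapest variable. ∎

The next fact is due to Leamer [1975].

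**Lemma 4.2.** *In an ordinary or protected run, if $i$ clears step $k$, then $B_i(k+1)$ has the sign of $B_i(k)$.*

*Proof.* Deleting $j$ changes $\beta_i$ by $-\beta_j\Omega_{ij}/\Omega_{jj}$. Since $\Omega_{ij}^2\le\Omega_{ii}\Omega_{jj}$, we get $|B_i(k+1)-B_i(k)|\le b_i(k)$. ∎

Now take vectors $w_i\in\mathbb R^{M+2}$, $i\in R$, that vanish on the coordinates in $R$. They define the *shear*
$$Z\mapsto Z+N^{-1/2}\sum_{i\in R}x_iw_i^\top. \tag{4.1}$$
Call a function of $Z$ *invariant* if it depends only on $X_R$ and $(I-H^R)Z$. Shears do not change invariant functions. Let $w^X$ denote the first $M$ coordinates of $w$, and $s_{\min}(X)$ the least singular value of $X$.

**Lemma 4.3.** *In either $R$-protected run, the sets $S_k$, the costs $\rho_k$, and the coefficients of variables outside $R$ are invariant. For $i\in R$, the shear has these effects.*

(i) *It adds $(w_i,\xi(k))$ to $B_i(k)$, and $(w_i,\xi'(k))$ to $B_i'(k)$.*

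(ii) *It changes $b_i(k)$ by at most $\sqrt{\rho_k}\,\|w_i^X\|/s_{\min}(X)$, and the change does not depend on the other $w_j$. The same holds for the primed run.*

*The shear preserves Lebesgue measure, even when the $w_i$ are invariant functions of $Z$.*

*Proof.* Consider a regression containing $R$. Its residuals, and its coefficients outside $R$, can be computed after projecting $X_R$ out of the response and the other columns. This gives the invariance. Since the residual vector is unchanged, the coefficient of $x_i$ must absorb the added term $N^{-1/2}(w_i,\xi(k))x_i$. This is (i).

For $S=S_k$, the shear multiplies $X_S$ on the right by $I+N^{-1/2}\sum e_iw_{i,S}^\top$. The inverse of this matrix is obtained by changing the sign of the sum. So the new $\Omega_{ii}$ is
$$(e_i-N^{-1/2}w_{i,S})^\top\,\Omega\,(e_i-N^{-1/2}w_{i,S}),$$
and the triangle inequality gives (ii).

Finally, for fixed $X_R$ and $(I-H^R)Z$, the shear is a translation of the remaining coordinates. ∎

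These lemmas suggest the following heuristic. Suppose $d$ variables have been lost in one run and are kept in the other. They do not change sign, so they define a shear of unit size that separates a protected coefficient in the two runs by about $\sqrt{d/N}$ at all later steps.

Each surviving variable has a step at which it comes closest to deletion. If that step is still ahead, the variable has a chance of order $\sqrt{d/N}$ of being lost in one run only. As we pass through $n$ such variables, $d$ therefore grows like a solution of $\mathrm dd/\mathrm dn=\sqrt{d/N}$. Every positive starting value leads to $d\ge n^2/4N$, and $n$ runs up to a multiple of $M$. The perturbation is needed only to supply the start.

The difficulty in making this rigorous is that losing one variable alters the rest of its run. The appendix gets around this with a counting argument that never follows the losing run past the loss.

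## 5. CONCLUSIONS

Under the conditions of Theorem 2.2, the response of backward deletion to a perturbation has a floor of order $M^2/N$. For independent normal predictors with weak coefficients, this is the right order up to a logarithm. In the normal model the floor is reached by dropping one case once $M\gg\sqrt N\log N$, and it carries a cost in model error that averaging recovers.

The constants are not evaluated, so the results give no numerical prediction at $M=40$. We have not removed the logarithm from the upper bound or found the smallest $t$ at which the floor appears. The proof rests on Lemma 4.2 and does not cover forward addition or best subsets.

## Technical Appendix

Constants $c,C$ depend only on $K,\alpha$ and may change from line to line. Numbered constants stay fixed. In A.1–A.4, condition (2.1) lets us take $t$ small, and $M$ and $tM/\log M$ large.

### A.1 Regularity

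Smoothness gives, for every matrix $A$,
$$f(Z+A)\ge f(Z)\exp\{-(\nabla V(Z),A)-K\|A\|_F^2/2\}, \tag{A1}$$
with the Frobenius inner product and norm. Integrating (A1) over a $d$-dimensional subspace shows that conditional densities along that subspace are at most $(K/2\pi)^{d/2}$.

Define the scores $s_i(w)=N^{-1/2}x_i^\top\nabla V(Z)\,w$. When $\|X\|\le K\sqrt N$, the shear (4.1) multiplies the density by at least
$$\exp\Big\{-\sum_i s_i(w_i)-\tfrac12K^3\sum_i\|w_i\|^2\Big\}. \tag{A2}$$

**Lemma A1.** *Outside an event of probability $2e^{-M}$, the bound $\|X\|\le K\sqrt N$ implies:*

(a) $s_{\min}(X)\ge c\sqrt N$;

(b) $\sum_{i\in R}s_i(w)^2\le CM\|w\|^2$ *for every $R$ and every $w$ vanishing on $R$.*

*Proof.* For a unit vector $u$, the density of $Xu$ is at most $C^N$. Hence $P(\|Xu\|\le2\epsilon\sqrt N)\le(C\epsilon)^N$. The unit sphere has an $\epsilon/K$-net of at most $(3K/\epsilon)^M$ points. Since $N-M\ge N/K$, the union bound is at most $e^{-N}$ for small $\epsilon$. This proves (a).

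For (b), fix $R$ and unit vectors $q\in\mathbb R^R$ and $w$. Use the shear $w_i=-\theta q_iw$. The sheared density integrates to one, so (A2) gives
$$E\Big[\exp\Big\{\theta\sum q_is_i(w)\Big\};\ \|X\|\le K\sqrt N\Big]\le e^{K^3\theta^2/2}.$$
On this event the sum therefore exceeds $x$ with probability at most $e^{-x^2/2K^3}$. Take $x=C\sqrt M$. A union bound over the $2^M$ sets $R$, and over at most $9^{M+2}$ pairs $(q,w)$ from $1/4$-nets, finishes the proof. ∎

Call $Z$ *regular* if there are no ties, $\|X\|\le K\sqrt N$, $\|H\omega\|^2\le KM$, and (a), (b) hold. Call $T$ *admissible* if $J=M-T$ satisfies (2.2).

For regular $Z$, in either run and for $l<k$,
$$b_i(k)^2\asymp\rho_k,\qquad \|B(k)-B(l)\|^2\asymp\sum_{l\le j<k}\rho_j. \tag{A3}$$
Here $\asymp$ means that the ratio lies between $c$ and $C$. The second relation holds because the sum equals $\|X(\beta(k)-\beta(l))\|^2$. Also
$$\|B(0)-B'(0)\|^2\le Ct^2M. \tag{A4}$$

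If $T$ is admissible, at least $\alpha M$ weak variables remain in each run after $k\le T$ deletions. The cheapest deletion costs no more than their average cost. By (A3) and (A4), this gives $\rho_k\le C(1+M^{-1}\sum_{j<k}\rho_j)$. Iterating,
$$\rho_k\le C,\qquad\rho_k'\le C\qquad(k<T). \tag{A5}$$

### A.2 Margins and eligible variables

For $i\in S_T$, define the *margin*
$$m_i=\min_{k<T}\big(|B_i(k)|-b_i(k)\big)>0.$$
The first minimizing $k$ is the *critical step* of $i$. Define $m_i'$ in the same way. Both depend on $T$.

**Lemma A2.** *There is $c_1\in(0,1]$ such that, for each $a\in(0,1]$, the following holds outside an event of probability $2Me^{-caM}$. If $Z$ is regular, $T$ is admissible and $k\le T$, then in either run all but $aM/8$ of the variables in $S_T$ satisfy*
$$|B_i(k)|\ge m_i+c_1a.$$

*Proof.* Put $\gamma=c_0a$, with $c_0\le\alpha/4$ to be chosen, and $r=\lceil\gamma M\rceil$. We may assume $\gamma M\ge1$, since otherwise the probability bound is trivial.

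Fix a set $R$ of size $r$ and a step $l\le M-r$. Condition on $X$, $\omega$ and $(I-H^R)y$. In either protected run, $B_R(l)$ is a constant plus $\sqrt N(X_R^\top X_R)^{-1}X_R^\top y$. When $\|X\|\le K\sqrt N$, it follows that
$$\text{the conditional density of }B_R(l)\text{ is at most }C^r. \tag{A6}$$
Now use Lemma 4.1. The probability that $\|X\|\le K\sqrt N$ and that $r$ members of $S_l$ have $|B_i(l)|\le c\gamma$ is at most $(eM/r)^r(Cc\gamma)^r$. This is at most $e^{-\gamma M}$ for small $c$. Exclude these events for all $l$ and both runs.

Since $2r\le T$, we can choose $l$ with $0\le l\le k\le l+2r\le T$. Of the $2r$ variables deleted at steps $l,\dots,l+2r-1$, at least $r$ have $|B_i(l)|>c\gamma$. Let $h$ be the costliest of these steps. By (A3),
$$\rho_h\ge c\gamma^2,\qquad \|B(k)-B(h)\|^2\le Cr\rho_h.$$
So all but $Cr$ members of $S_T$ have $|B_i(k)-B_i(h)|\le b_i(h)/2$. For these,
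$$|B_i(k)|\ge m_i+b_i(h)/2\ge m_i+c\gamma.$$
The constants here do not depend on $c_0$. Choose $c_0$ so that $Cr\le aM/8$. ∎

Apply Lemma A2 with $a=\alpha/4$, and put $\eta_0=c_1\alpha/4$. Fix a regular $Z$ outside the exceptional event, and an admissible $T$.

If $|S_T\setminus S_T'|\ge\alpha M/2$, then at least $\alpha M/4$ of these variables have $|B_i(T)|\ge\eta_0$, and (2.3) follows. Otherwise at least $\alpha M/2$ weak variables lie in $S_T\cap S_T'$. Discard from them:

- those violating $|B_i(0)|\ge m_i+\eta_0$ or its primed version, at most $\alpha M/16$;
- those with $|B_i(0)-B_i'(0)|\ge\eta_0$, at most $\alpha M/32$ by (A4);
- those with $|s_i(e_y)|>C_1$, at most $\alpha M/32$ for a suitable $C_1$, by Lemma A1(b).

At least $3\alpha M/8$ remain. By Lemma 4.2, each has one sign throughout both runs, up to $T$. Either half of them have $m_i\le m_i'$, or half have the reverse inequality. In the second case, *interchange the names of the two runs*. From now until the end of A.4, either run may be the primed one.

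Call $i\in S_T\cap S_T'$ *eligible* if it has the same sign in both runs and
$$m_i\le\min(m_i',K),\qquad |B_i(0)|\ge m_i+\eta_0,\qquad |s_i(e_y)|\le C_1.$$
It remains to prove (2.3) when there are at least $\alpha M/6$ eligible variables. Critical steps will refer to the unprimed run.

### A.3 Disagreement produces more disagreement

Define
$$F(k,\eta)=\min_{l_1,l_2\le T}\#\{j\in S_T'\setminus S_k:\ |B_j'(l_1)|\ge\eta,\ |B_j'(l_2)|\ge\eta\}.$$
Restrict the vectors $\beta'(0),\dots,\beta'(T)$ to the coordinates in $S_T'\setminus S_k$. Let $p_k$ be the shortest vector in their convex hull, and put $\Delta(k)=\|p_k\|$.

None of these coordinates changes sign, by Lemma 4.2. So any two of the restricted vectors have inner product at least $\eta^2F(k,\eta)/N$. Consequently
$$\Delta(k)^2\ge\eta^2F(k,\eta)/N. \tag{A7}$$

Let $v_k=-p_k/\|p_k\|$, filled out with zeros to a vector in $\mathbb R^{M+2}$, with $v_k=0$ if $p_k=0$. For $\delta\le\Delta(k)$, the vector $v=v_k$ satisfies
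$$(v,\xi'(l))\ge\delta\ \ (l\le T),\qquad (v,\xi(l))=0\ \ (l\ge k),\qquad (v,\xi(0))\ge-Ct. \tag{A8}$$
The first relation holds because $p_k$ is the nearest point to the origin in a convex set. The second holds because $v_k$ is supported on variables outside $S_k$. The third follows from the first and (A4).

We also need a direction to start with. Put $v^\circ=e_\omega/2$ if the primed run is the perturbed one, and $v^\circ=(te_y-e_\omega)/2$ otherwise. Then $v^\circ$ satisfies (A8) with $\delta=t/2$, and its first $M$ coordinates vanish.

**Lemma A3.** *There are $c_2,C_2$ with the following property. Fix $a\in(0,1]$ and $0<\delta\le\eta_0/2$. Outside an event of probability $CM^5\exp(-ca^{3/2}\delta M)$, the following holds for regular $Z$, admissible $T$, either naming of the runs, and all $k\le k'<T$.*

*Suppose at least $aM$ eligible variables have their critical steps in $[k,k']$. Suppose also that either $\delta=t/2$, or $C_2/\sqrt N\le\delta\le\Delta(k)$. Then*
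$$F(k',c_1a)\ge c_2a^{3/2}\delta M.$$

The proof is a many-to-many comparison of configurations, of the kind used in percolation (see Duminil-Copin, Sidoravicius and Tassion [2016]).

*Proof.* Exclude the exceptional event of Lemma A2 for this $a$. Fix $T,k,k',l_1,l_2$, the naming, and the alternative for $\delta$. There are at most $CM^5$ choices. Take $v=v^\circ$ in the first alternative and $v=v_k$ in the second. Put
$$U=\{i\in S_T':\ |B_i'(l_1)|\ge c_1a,\ |B_i'(l_2)|\ge c_1a\},\qquad U_0=U\cap S_{k'+1}.$$
We will show that $U\setminus U_0$ is large.

*Step 1: protected descriptions.* Let $|R|\le M-T$, and consider the two $R$-protected runs. Say that $i\in R$ is *kept* if it clears steps $0,\dots,T-1$ of the primed run and $|B_i'(l_1)|,|B_i'(l_2)|\ge c_1a$. Say that it is *lost* if it fails to clear one of the steps $0,\dots,k'$ of the unprimed run. A variable can be both.

By Lemma 4.1, almost surely, $R\subset U$ exactly when all its members are kept. Likewise $R\subset U_0$ exactly when, in addition, none is lost.

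Compute $v$ from the protected runs. It is then invariant and vanishes on $R$, and it agrees with the original $v$ when $R\subset U_0$.

Let $u_R$ count the variables outside $R$ that meet the definition of $U$ in the protected primed run. Put $\pi_R=2^{-|R|-u_R}$. This weight is invariant and equals $2^{-|U|}$ when $R\subset U$. Hence
$$\sum_RE[\pi_R;\ R\subset U]=1. \tag{A9}$$

*Step 2: movable variables.* Let $\lambda=c\sqrt a\le1$, with $c$ small, and let
$$\Lambda=[-K-1,K+1]\times[-\lambda,\lambda].$$
For $z=(z_1,z_2)\in\Lambda$, consider the shear with $w_i=z_1e_y+z_2v$. Call $i\in R$ *movable* if $|s_i(e_y)|\le C_1$, $|s_i(v)|\le1/\lambda$, and the set of $z\in\Lambda$ that make $i$ both kept and lost has area at least $\lambda^2\delta/12$.

Suppose that $Z$ satisfies the hypotheses of the lemma. We claim that at least $aM/2$ members of $U_0$ are movable in every $R\subset U_0$ that contains them.

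Start with the eligible variables whose critical steps lie in $[k,k']$. By Lemma A2, all but $aM/4$ of them satisfy
$$|B_i'(l_1)|\ge m_i'+c_1a,\qquad|B_i'(l_2)|\ge m_i'+c_1a. \tag{A10}$$
These lie in $U_0$. By Lemma A1(b), at most $CM\lambda^2\le aM/4$ of them have $|s_i(v)|>1/\lambda$. Let $i$ be one of the rest, and suppose its sign is positive. (For a negative sign, replace $z$ by $-z$.) Take
$$\lambda/2\le z_2\le\lambda,\qquad z_1=-m_i-x,\qquad z_2\delta/3<x<2z_2\delta/3.$$
This region lies in $\Lambda$ and has area at least $\lambda^2\delta/12$.

Since $R\subset U_0$, the protected runs agree with the ordinary ones at all steps involved. By Lemma 4.3 and (A5), the barriers of $i$ change by at most $Cz_2/\sqrt N$ if $v=v_k$, and not at all if $v=v^\circ$. Choose $C_2$ so that the change is at most $z_2\delta/4$.

In the primed run, (A8) shows that after the shear, at every step before $T$,
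$$B_i'-b_i'\ge m_i'-m_i-x+z_2\delta-z_2\delta/4>0.$$
By (A8) and (A10), the coefficients at $l_1$ and $l_2$ remain at least $c_1a$. So $i$ is kept.

In the unprimed run, the new $B_i(0)$ is at least $\eta_0-\delta-Ct>0$. If $i$ cleared steps $0,\dots,k'$, Lemma 4.2 would give $B_i>b_i$ at all of them. But at its former critical step, which lies in $[k,k']$,
$$B_i-b_i\le-x+z_2\delta/4<0.$$
So $i$ is lost. This proves the claim.

*Step 3: counting.* Put $n=\lceil aM/4\rceil$. Let $E_R$ be the event that $\|X\|\le K\sqrt N$, $R\subset U_0$, and $R$ has at least $n$ movable members. For $Q\subset R$, let $A_{R,Q}$ be the event that all members of $R$ are kept and exactly those in $Q$ are lost. For fixed $R$, the $A_{R,Q}$ are disjoint subsets of $\{R\subset U\}$.

Let $|Q|=\ell$. For $z\in\Lambda^Q$, let $\Phi_z$ be the shear with $w_i=z_{i1}e_y+z_{i2}v$ on $Q$ and $w_i=0$ on $R\setminus Q$. It preserves Lebesgue measure and $\pi_R$, so
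$$E[\pi_R;A_{R,Q}]=\int\pi_R(Z)\,1\{\Phi_zZ\in A_{R,Q}\}\,f(\Phi_zZ)\,dZ.$$
Average over $z$ uniform in $\Lambda^Q$. Retain only those $Z\in E_R$ for which all members of $Q$ are movable.

By Lemma 4.3, the status of each $i$ after the shear depends on its own $w_i$ alone. So the indicator equals one for a fraction at least $(c\lambda\delta)^\ell$ of the $z$. By (A2) and the score bounds, $f(\Phi_zZ)\ge e^{-C\ell}f(Z)$. Summing over $Q$ gives, for some $c_3\in(0,1]$,
$$E[\pi_R;\ R\subset U]\ge\binom n\ell(c_3\lambda\delta)^\ell\,E[\pi_R;E_R].$$
Take $\ell=\lfloor c_3\lambda\delta n/e\rfloor$. If $\ell=0$, the probability bound in the lemma is trivial. Otherwise $\ell\ge c_2a^{3/2}\delta M$, and the factor on the right is at least $e^\ell$. By (A9),
$$E\sum_R\pi_R1_{E_R}\le e^{-\ell}. \tag{A11}$$

Now suppose that the hypotheses hold and $|U\setminus U_0|\le\ell$. At least half of the $2^{|U_0|}$ subsets $R$ of $U_0$ contain at least half of the variables found in Step 2. Hence
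$$\sum_R\pi_R1_{E_R}\ge2^{|U_0|-1-|U|}\ge2^{-\ell-1}.$$
By (A11), this has probability at most $2(2/e)^\ell$.

Outside this event, $|U\setminus S_{k'+1}|\ge\ell+1$. Only one variable is deleted at step $k'$, so $|U\setminus S_{k'}|\ge\ell$. A union bound over the choices fixed at the start completes the proof. ∎

### A.4 Proof of Theorem 2.2

Order the eligible variables by critical step. We take consecutive groups from this list. If $k$ is the last critical step in one group and $k'$ the last in the next, then the second group has all its critical steps in $[k,k']$. The case $k=k'$ is allowed.

Put $a_0=\alpha/24$. For the first group take $\lceil a_0M\rceil$ variables, with last critical step $k_0$. Lemma A3 with $k=0$ and $\delta=t/2$, followed by (A7), gives
$$F(k_0,c_1a_0)\ge ctM,\qquad \Delta(k_0)\ge u_0\frac MN,\qquad u_0=c_4\sqrt{tN/M}. \tag{A12}$$
Since $tM$ is large, $u_0M/N\ge C_2/\sqrt N$.

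Let $u_*\le\eta_0/2$ be a small constant. Suppose first that $u_0<u_*$. Suppose also that, at the end $k$ of some group, $\Delta(k)\ge uM/N$ with $u_0\le u<u_*$. Take $\lceil aM\rceil$ variables for the next group, where $a=u^{1/14}$. Lemma A3 with $\delta=uM/N$, and (A7), give at the end $k'$ of that group
$$\Delta(k')\ge c\,a^{7/4}u^{1/2}\frac MN=c\,u^{5/8}\frac MN\ge u^{3/4}\frac MN,$$
provided $u_*$ is small enough.

We can thus follow the deterministic sequence $u_{j+1}=u_j^{3/4}$ until it first reaches $u_*$. Since $u_0\ge1/M$, this takes $O(\log\log M)$ groups. Their values of $a$ sum to at most
$$\sum_{j\ge0}u_*^{(4/3)^j/14}\le\alpha/24$$
for small $u_*$. Take one last group of $\lceil a_0M\rceil$ variables and use $\delta=u_*M/N$. At its end $k''$,
$$F(k'',c_1a_0)\ge cM^2/N. \tag{A13}$$
The groups use at most $\alpha M/8+O(\log\log M)\le\alpha M/6$ variables, so the list is long enough.

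If instead $u_0\ge u_*$, then $tM\ge cM^2/N$, and (A13) already follows from (A12) with $k''=k_0$.

Take $l_1=l_2=T$ in the definition of $F$. By (A12) and (A13), at least $c(M^2/N+tM)$ variables of $S_T'\setminus S_T$ have $|B_j'(T)|\ge c_1a_0$. The two subsets have equal size, so this gives the first bound in (2.3) under either naming. Lemma A1(a) gives the second.

It remains to add up the exceptional probabilities. All values of $a$ and $\delta$ used were deterministic. In the intermediate groups,
$$a^{3/2}\delta M=u^{31/28}M^2/N\ge u_0^2M^2/N=c_4^2tM,$$
and the first and last groups also have $a^{3/2}\delta M\ge ctM$. Including Lemmas A1 and A2, the total is at most $CM^6e^{-ctM}$. By (2.1), this is at most $e^{-ctM}$ after decreasing $c$. ∎

### A.5 Proof of Theorem 2.4

Put $\kappa=M/N$, $L=\log M$ and $T=M-\lceil\alpha M\rceil$. We may assume that $\kappa L\le1$ and $tL\le1$, since otherwise the claim is trivial. The events below hold together with probability at least $1-C/M$, in both runs, up to $T$ deletions.

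As in Corollary 2.3, the singular values of $X$ are of order $\sqrt N$, and $\|Hy\|^2+\|H\omega\|^2\le CM$. Hence $\|\beta(k)\|^2\le C\kappa$, and $\rho_k\le C$ for $k<T$.

The projection of $x_i$ on the other columns has a $\chi^2_{M-1}$ squared length, which is at most $CM$ for all $i$. Therefore $1\le\|x_i\|^2\Omega_{ii}(k)\le1+C\kappa$. Put $A_i(k)=\|x_i\|\beta_i(k)$ and $h_k=\sqrt{\rho_k}$. Every $i\in S_k$ has $|A_i(k)|\ge h_k$, and the variable deleted at step $k$ has $|A_i(k)|\le h_k+C\kappa$.

Protect the single variable $i$. The vector $g=(X_{-i},\varepsilon,\omega)^\top x_i/\|x_i\|$ is standard normal and independent of the invariant quantities, and
$$A_i(k)=\|x_i\|\beta_i^*+\big(g,\ (\beta^*_{-i}-\beta_{-i}(k),\,1,\,0)\big).$$
In the perturbed run the last coordinate is $t$. Normal tail bounds, Lemma 4.1 and (A3) give
$$|A_i(k)-A_i(l)|\le C_3\sqrt{L(k-l)/N}\qquad(l<k,\ i\in S_k), \tag{A14}$$
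$$|A_i(k)-A_i'(k)|\le C\sqrt L\,\big(t+\|\beta(k)-\beta'(k)\|\big)\qquad(i\in S_k\cap S_k'). \tag{A15}$$

Next cover $[0,C\sqrt M]$ by intervals of length $L/M$. By (A6), the chance that $r$ of the $|A_i(k)|$, $i\in S_k$, fall in a given one is at most $(CL/r)^r$. Taking $r$ a large multiple of $L$ gives
$$\#\{i\in S_k:|A_i(k)|\in I\}\le C(M|I|+L)\qquad\text{for every interval }I. \tag{A16}$$

Let $D=\max_{k\le T}|S_k\setminus S_k'|$. A variable $j\in S_k\setminus S_k'$ was deleted in the primed run at some step $l<k$, where $|A_j'(l)|\le C$. By (A14), (A15) and $\kappa L\le1$, it has $|A_j(k)|\le C$. Hence $X\beta(k)$ is within $C\sqrt D$ of its projection $H^{S_k\cap S_k'}y$. The same argument applies to the other run. So $\|\beta(k)-\beta'(k)\|\le C(t+\sqrt{D/N})$, and the right side of (A15) is at most
$$\epsilon_1=C\sqrt L\,\big(t+\sqrt{D/N}\big).$$

Put $h_k^*=\max_{l<k}h_l$ and $\epsilon_0=\kappa L+L/M$. The $k-l$ variables deleted at steps $l,\dots,k-1$ satisfy
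$$h_l\le|A_i(l)|\le h_k^*+C\kappa+C_3\sqrt{\kappa L\,(k-l)/M}.$$
By (A16) and the arithmetic-geometric mean inequality, $(k-l)/M\le C(h_k^*-h_l+\epsilon_0)$. A second use of that inequality gives
$$C_3\sqrt{L(k-l)/N}\le h_k^*-h_l+C\epsilon_0. \tag{A17}$$
This holds with the $h$ values of either run.

Suppose $D>0$, and choose $k$ attaining it. Name the runs so that $h_k^*\ge h_k'^*$. Let $j\in S_k\setminus S_k'$ be deleted in the primed run at step $l$. By (A14), (A15) and the primed version of (A17),
$$|A_j(k)|\le h_l'+C\kappa+\epsilon_1+(h_k'^*-h_l')+C\epsilon_0\le h_k^*+\epsilon_1+C\epsilon_0.$$
Using (A14) and (A17) at a step $l$ with $h_l=h_k^*$ also gives $|A_j(k)|\ge h_k^*-C\epsilon_0$.

So all $D$ of these values lie in one interval of length $\epsilon_1+C\epsilon_0$. By (A16),
$$D\le C\Big(\frac{M^2L}N+L+tM\sqrt L+\sqrt{\frac{M^2L}N\,D}\Big).$$
Solving for $D$ proves the theorem. ∎

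### A.6 Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* Compare the fits to $y$ and to $y+ae_1$. Let $p_N(a)$ be the probability that one of the two left sides in (2.3) is below $cM^2/N$, with $c$ from Corollary 2.3.

An orthogonal transformation of $\mathbb R^N$ preserves the law of $(X,y)$. It also preserves the subsets, the coefficients, and distances between fits. So $ae_1$ may be replaced by any fixed vector of the same length.

For fixed $s>0$, the value $t=s/\sqrt N$ eventually satisfies (2.1), by (3.1). Corollary 2.3 gives $Ep_N(s\|\omega\|/\sqrt N)\to0$. Let $G$ be an independent standard normal variable. By dominated convergence, $Ep_N(G\|\omega\|/\sqrt N)\to0$. The law of $G\|\omega\|/\sqrt N$ tends to that of $G$ in total variation, so $Ep_N(G)\to0$.

Now replace $\varepsilon_1$ by an independent copy $\varepsilon_1^*$. The law of $(\varepsilon_1,\varepsilon_1^*-\varepsilon_1)$ has a density with respect to that of $(\varepsilon_1,G)$, and this density does not depend on $N$. Both pairs are independent of the rest of the data. So, with probability tending to one, the fits using $\varepsilon_1$ and $\varepsilon_1^*$ satisfy both lower bounds $cM^2/N$.

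Let $d$ be either of the distances $|\zeta\setminus\zeta'|$ and $\|X(\beta-\beta')\|$ between fits of dimension $J$. Let $r_N$ be the lower bound just obtained for it. Condition on everything except $\varepsilon_1$, which fixes the fit without the first case. Let $q$ be the conditional probability that the fit to all the data is at distance less than $r_N/2$ from it.

If this happens for both $\varepsilon_1$ and $\varepsilon_1^*$, the two full data fits are less than $r_N$ apart. Hence $Eq^2\to0$, and so $Eq\to0$. ∎

*Proof of Theorem 3.2.* Let $\tilde\mu_1,\dots,\tilde\mu_L$ be the perturbed fits. By exchangeability,
$$E\,\mathrm{ME}(\bar\mu)=E\,\mathrm{ME}(\tilde\mu_1)-\frac{L-1}{2L}\,E\|\tilde\mu_1-\tilde\mu_2\|^2.$$
By the last statement of Corollary 2.3, the subtracted term is at least $cM^2/N$.

The chi-square divergence of the law of $(X,y+t\omega)$ from that of $(X,y)$ is
$$(1-t^4)^{-N/2}-1=O(1/N).$$
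Also $\mathrm{ME}(X\hat\beta_J)\le\|\mu^*\|^2+\|H\varepsilon\|^2$, whose second moment is at most $CM^2$. By the Cauchy–Schwarz inequality,
$$\big|E\,\mathrm{ME}(\tilde\mu_1)-E\,\mathrm{ME}(X\hat\beta_J)\big|\le CM/\sqrt N.$$
This is $o(M^2/N)$ by (3.1). ∎
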